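# How Small Can Single-Loss Mutual Information Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2023) bound the generalization error by the mutual information (MI) between a mask bit of the supersample and either a loss difference or a single loss. We ask how small the single-loss MI can be for a proper learner with $n$ examples and excess risk $\epsilon$. For convex Lipschitz linear prediction, the minimax value per example is $n^{-2}\epsilon^{-4}$ up to logarithmic factors, however large the dimension. For arbitrary convex Lipschitz losses it is at most $\widetilde O(n^{-2}\epsilon^{-5})$. In contrast, the loss-difference MI and the usual conditional MI measures cannot go below order $n^{-1}\epsilon^{-2}$ in high dimension. Thus a learner that must memorize examples can still hide them from any one loss value. We also show that single-loss bounds certify excess risk of order $n^{-1/3}$, and that no monotone bound built from the single-loss MI and the empirical risk does better.

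## 1 Introduction

Information-theoretic generalization bounds control overfitting by measuring what a learner reveals about its sample (Xu and Raginsky, 2017). In the conditional mutual information (CMI) framework of Steinke and Zakynthinou (2020), the hidden object is a mask that selects one training example from each of $n$ pairs. Later work tightened these bounds by observing less of the learner, first its predictions (Harutyunyan et al., 2021) and then its loss pairs (Hellström and Durisi, 2022). Wang and Mao (2023) reduced the observation to one number, either the difference of the two losses in a row or just one of them. Their fast-rate, variance and sharpness bounds all use the single loss.

Lower bounds have followed the same route. Attias et al. (2024) show that excess risk $\epsilon$ in stochastic convex optimization (SCO) forces CMI of order $\epsilon^{-2}$. They and Voitovych et al. (2025) also show that this many training examples can be identified from the weights. Recently, Yueksel (2026) proved that at the optimal sample size the same amount of information is forced into the loss differences. None of these results applies to a single loss, which does not determine the loss difference. To our knowledge, it was not known whether accuracy forces any single-loss information. Nor was it known whether a proper learner can improve on simply discarding all but $O(\epsilon^{-2})$ examples.

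We answer both questions. **1)** Every accurate learner has single-loss MI of order at least $n^{-2}\epsilon^{-4}$ per row on some distribution (Theorem 3.1). **2)** For every linear prediction problem, we construct a proper learner that attains this value up to logarithms (Theorem 4.1). Its single-loss information, summed over all rows, tends to zero with $n$, while in high dimension its loss-difference information stays above order $\epsilon^{-2}$. **3)** The rate $n^{-2}$ remains attainable for every convex Lipschitz loss, at the cost of one more factor $1/\epsilon$ (Theorem 4.2). It fails under arbitrarily small non-convex perturbations (Remark 3.1). **4)** The best excess risk that a single-loss bound can certify has order $n^{-1/3}$, compared with the minimax risk $n^{-1/2}$. The fast-rate bound certifies a polynomially better rate with single losses than with loss pairs (Corollary 5.1).

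The constructions in 2) and 3) are the main contribution. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Information is measured in nats, and all maps are assumed measurable. The letters $c,C$ denote positive universal constants that may change between lines. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln n$. For finite measures, let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a signed measure $D\ll R$, let $\|D\|_R^2=\int(dD/dR)^2\,dR$.

### 2.2 Generalization Error and Accuracy

A learner maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a possibly random $W\in\mathcal W$, so all learners here are proper. Its expected population risk is $L_\mu$, its expected empirical risk is $L_n$, and $\mathrm{Err}=L_\mu-L_n$. Let $L_\mu^*=\inf_{w\in\mathcal W}\mathbb E\,\ell(w,Z)$. The learner is *$\epsilon$-accurate* if $L_\mu\le L^*_\mu+\epsilon$ for every $\mu$.

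**Definition 2.1.** In a *convex problem*, $\mathcal W$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and each $\ell(\cdot,z):\mathcal W\to[0,1]$ is convex and 1-Lipschitz. It is a *linear prediction problem* if, in addition, $z$ contains a feature vector $x$ with $\|x\|\le1$ and $\ell(w,z)=\varphi_z(\langle w,x\rangle)$ for a convex 1-Lipschitz function $\varphi_z$.

After rescaling, linear prediction includes the hinge, logistic and absolute losses.

### 2.3 Supersample Setting

Let $\widetilde Z$ have $n$ rows $(\widetilde Z_i^+,\widetilde Z_i^-)$ of independent draws from $\mu$. Independent fair bits $U_i$ select the training sample: row $i$ contributes $\widetilde Z_i^+$ if $U_i=0$ and $\widetilde Z_i^-$ otherwise. Put $L_i^\pm=\ell(W,\widetilde Z_i^\pm)$, $L_i=(L_i^+,L_i^-)$ and $\Delta L_i=L_i^--L_i^+$. We abbreviate
$$I_i=I(L_i^+;U_i),\qquad \bar I=\frac1n\sum_{i=1}^nI_i .$$
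For losses in $[0,1]$, Wang and Mao (2023, Theorems 4.1 and 4.3) prove
$$|\mathrm{Err}|\le\mathcal B_{\rm sq}:=\frac2n\sum_{i=1}^n\sqrt{2I_i},\qquad \mathrm{Err}\le\mathcal B_{\rm fr}:=4\bar I+4\sqrt{L_n\bar I}. \tag{1}$$

## 3 Lower Bounds via Fingerprinting

In this section, $\mathcal W$ is the unit ball and
$$\mathcal Z=\{\pm1/\sqrt d\}^d,\qquad \ell(w,x)=\tfrac12-\tfrac14\langle w,x\rangle. \tag{2}$$
Up to scaling, this is the linear prediction problem of Attias et al. (2024).

### 3.1 Single-Loss MI Lower Bound

**Theorem 3.1.** Let $\epsilon\le1/32$ and $d\ge\epsilon^{-2}$. For every $n$ and every $\epsilon$-accurate learner of (2), there is a distribution $\mu$ such that
$$\frac1n\sum_{i=1}^n\sqrt{I_i}\ge\frac c{n\epsilon^2},\qquad\text{and hence}\qquad\bar I\ge\frac{c^2}{n^2\epsilon^4}.$$

The dimension need not grow with $n$. The first inequality also covers learners that concentrate their information on a few rows.

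### 3.2 Comparison with the Loss Difference

**Proposition 3.2.** Let $\epsilon\le1/32$ and $d\ge n$. For every $\epsilon$-accurate learner of (2), there is a distribution $\mu$ such that
$$\frac1n\sum_{i=1}^nI(\Delta L_i;U_i)\ge\frac c{n\epsilon^2}.$$

For $n\asymp\epsilon^{-2}$ this is due to Yueksel (2026). We include it only for comparison, since the same argument works for every $n$. It extends to the larger quantities $I(L_i;U_i)$, $I(L_i;U_i|\widetilde Z)$ and $I(W;U_i|\widetilde Z)$.

The two lower bounds differ by a factor $n\epsilon^2$ for a simple reason. Both losses in a row contain the common term $\langle W,\mathbb EX\rangle$. Taking their difference removes it, whereas in a single loss its fluctuations may conceal the mask.

**Remark 3.1.** An exact loss value can also carry information in its low-order digits. For $\epsilon\le1/128$ and $d\ge n$, there are non-convex losses arbitrarily close to (2) in the uniform norm for which every $\epsilon$-accurate learner has $\sup_\mu\bar I\ge c/(n\epsilon^2)$. The next section shows that no convex Lipschitz loss can force this dependence on $n$.

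## 4 Upper Bounds via Minimum-Norm Distillation

### 4.1 Dimension-Free Single-Loss Bounds

Let $0<\epsilon\le1$ and $n\ge4/\epsilon^2$. The following bounds hold even when the observer also sees the example.

**Theorem 4.1.** Every linear prediction problem has an $\epsilon$-accurate learner such that, for every $\mu$ and $i$,
$$I_i\le I\big(\langle W,X_i^+\rangle;U_i\,\big|\,\widetilde Z_i^+\big)\le\frac{C\ln^8n}{n^2\epsilon^4}.$$

Here $X_i^+$ is the feature vector of $\widetilde Z_i^+$. This matches Theorem 3.1 up to the logarithmic factor.

**Theorem 4.2.** Every convex problem has an $\epsilon$-accurate learner such that, for every $\mu$ and $i$,
$$I_i\le I\big(L_i^+;U_i\,\big|\,\widetilde Z_i^+\big)\le\frac{C\ln^9n}{n^2\epsilon^5}.$$

Wang and Mao observe that $2I_i-I(L_i;U_i)$ can have either sign. By Theorem 4.1 and Proposition 3.2, the first term can be smaller than the second by a factor of order $n\epsilon^2/\ln^8n$.

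### 4.2 The Learner

We describe both learners together, calling them the *linear case* and the *convex case*. For a sufficiently large universal constant $C_0\ge8$, set
$$\sigma=\frac\epsilon{C_0\ln n},\qquad\Lambda=3\ln n,\qquad\bar\rho=\frac1{n\sigma^2},\qquad K=\Big\lfloor\log_2\frac{n\sigma^2}4\Big\rfloor .$$
Assume $n\sigma^2\ge8$ in the linear case and $n\sigma^3\ge1$ in the convex case. Plain subsampling handles smaller $n$ (Appendix C.1).

**Step 1: a stable teacher.** Let $\phi(w,z)=\min_{u\in\mathcal W}\{\ell(u,z)+\|u-w\|^2/(2\sigma)\}$ be the Moreau envelope of the loss, and let
$$T=\arg\min_{w\in\mathcal W}\ \frac1n\sum_{j=1}^n\phi(w,Z_j)+\frac\sigma2\|w\|^2 .$$
Put $g_j=X_j$ in the linear case and $g_j=\nabla\phi(T,Z_j)$ in the convex case.

**Step 2: noisy constraints.** Draw $\zeta\sim N(0,\mathrm{Id})$ and independent standard Laplace variables $\xi_j$, conditioned on $|\langle\zeta,g_j\rangle|\le\Lambda$ and $|\xi_j|\le\Lambda$ for all $j$. Define $\widetilde T=T+\sigma\zeta$, thresholds $A_j=\sigma(2\Lambda+2+\xi_j)$, and discrepancies
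$$e_j(w)=\begin{cases}|\langle w-\widetilde T,X_j\rangle|&\text{(linear case)},\\ \ell(w,Z_j)-\phi(T,Z_j)-\langle g_j,\widetilde T-T\rangle&\text{(convex case)}.\end{cases}$$
Each $e_j$ is convex, 1-Lipschitz and at most 3 on $\mathcal W$. The conditioning and Lemma A.2 give
$$e_j(T)\le A_j-\sigma,\qquad \ell(w,Z_j)\le\ell(T,Z_j)+(4\Lambda+2)\sigma+(e_j(w)-A_j)_+ . \tag{3}$$

**Step 3: nested students.** Draw $\varrho$ uniformly from $[\bar\rho,2\bar\rho]$, and independent $\eta_j$ uniformly from $[0,1]$. For $0\le k\le K$, let $\rho_k=2^k\varrho$ and $J_k=\{j:\eta_j\le\rho_k\}$. Define
$$v_k=\arg\min\{\|w\|:\ w\in\mathcal W,\ e_j(w)\le A_j\text{ for all }j\in J_k\}.$$
By (3), the teacher is feasible for this problem.

**Step 4: a random point between two students.** Choose a level $k\in\{1,\dots,K\}$ with probability $p_k\propto2^{-k}$, and output a point $W=v_k(t)$ on a curve from $v_k$ to $v_{k-1}$.

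In the linear case, $v_k(t)=(1-t)v_k+tv_{k-1}$, and $t$ is uniform on $[0,1]$.

In the convex case, let $\tau=\ln(1+1/\sigma)$ and $r(t)=\sigma(e^t-1)$. Define $v_k(t)$ as in Step 3, with the thresholds of $j\in J_k\setminus J_{k-1}$ raised to $A_j+r(t)$. Since $r(\tau)=1$ and $e_j\le A_j+1$, we have $v_k(0)=v_k$ and $v_k(\tau)=v_{k-1}$. Draw $t\in[0,\tau]$ with density proportional to $1+\|\dot v_k(t)\|$. The next lemma shows that this is well defined.

**Lemma 4.1.** In the convex case, $v_k(\cdot)$ is absolutely continuous and $\int_0^\tau\|\dot v_k(t)\|^2dt\le1/2$.

### 4.3 Why a Single Loss Reveals Little

Adding a constraint to a minimum-norm problem has one of two effects. Either the solution does not move, or the new constraint holds with equality. In the first case the training example behaves like a test example. In the second, its discrepancy equals a random threshold, which has a bounded density. The law of a training loss is therefore close to that of a test loss, except that a mass of about $\bar\rho$ has been moved and spread out.

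This mass costs information of order $\bar\rho$ if it lands where test losses never fall. It costs only order $\bar\rho^2$ if it lands where test losses have enough density. The curves supply that density. As constraints from other examples are added, the discrepancy of a test example usually drops below its threshold, and by continuity it passes through every value on the way. Examples that require a high level $k$ are rare enough to offset the small probability $p_k$.

## 5 Consequences

### 5.1 Certified Excess Risk

A bound $\mathrm{Err}\le\mathcal B$ certifies that $L_\mu\le L_n+\mathcal B$. We measure the best certificate it can provide on a class of problems by
$$\mathfrak r_n(\mathcal B)=\sup_{\text{problem}}\ \inf_{\text{learner}}\ \sup_\mu\ \big(L_n+\mathcal B-L_\mu^*\big).$$
Call $\mathcal B$ a *single-loss bound* if it is a function of $(L_n,I_1,\dots,I_n)$, is nondecreasing in each $I_i$, and is valid for all learners with losses in $[0,1]$.

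**Corollary 5.1.** The following hold for both linear prediction and convex problems, unless stated otherwise.

1. Every single-loss bound has $\mathfrak r_n(\mathcal B)=\Omega(n^{-1/3})$, and $\mathfrak r_n(\mathcal B_{\rm sq})=\Theta(n^{-1/3})$.
2. For linear prediction, $\mathfrak r_n(\mathcal B_{\rm fr})=\widetilde\Theta(n^{-1/3})$. For convex problems, $\mathfrak r_n(\mathcal B_{\rm fr})=\widetilde O(n^{-2/7})$.
3. If $I_i$ is replaced by the loss-pair MI $I(L_i;U_i)$ in $\mathcal B_{\rm fr}$, the rate becomes $\Theta(n^{-1/4})$.

Thus no sharper inequality in the same quantities can improve the worst-case rate of (1).

### 5.2 Membership Inference from One Loss

**Corollary 5.2.** Consider the learner of Theorem 4.2 and any membership test that sees $(z,\ell(W,z))$ and may know $\mu$. If the test flags a fresh example with probability $\alpha$, then the expected number of training examples it flags is at most
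$$2n\alpha+\frac{C\ln^9n}{n\epsilon^5}.$$

For fixed $\epsilon$ and $\alpha=n^{-2}$, this tends to zero. At the same $\alpha$, there are high-dimensional problems on which a test that sees $W$ flags $\Omega(\epsilon^{-2})$ examples of every accurate learner (Voitovych et al., 2025).

## 6 Limitations and Other Related Literature

**Limitations.** For general convex losses we have not determined the exponent of $1/\epsilon$, which lies between 4 and 5. The logarithmic factors are not optimized. Our upper bounds condition on the evaluated example but not on the whole supersample, and they concern specially constructed learners. Corollary 5.1 does not restrict bounds that use other observations or further statistics, such as those of Wang and Mao (2024), Dong et al. (2025) and Sefidgaran et al. (2025).

**Other Related Work.** Our lower bound combines the fingerprinting identity of Steinke and Ullman (2017) with a second-moment inequality, as does that of Yueksel (2026). The weighted form needed for $\sum_i\sqrt{I_i}$ is a small addition.

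Several ingredients of the learner are known. Noisy teacher–student transfer appears in Papernot et al. (2017), where the student trains on public inputs. Our student trains on the sample that must be hidden. The stability of the teacher follows Bousquet and Elisseeff (2002). Gaussian output perturbation gives dimension-free private linear prediction without a norm constraint (Jain and Thakurta, 2014), but $\widetilde T$ has norm about $\sigma\sqrt d$ and cannot be our output. Deleting slack constraints is the basic property of stable compression schemes (Bousquet et al., 2020).

Defences against loss-based membership inference include raising training losses (Chen et al., 2022) and answering a query with ensemble members that were not trained on it (Tang et al., 2022). Sablayrolles et al. (2019) show that the loss suffices for optimal inference under a Gibbs model of training, and Suri et al. (2024) show that weights can reveal more under SGD. Corollary 5.2 gives a distribution-free guarantee for a single proper hypothesis.

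## 7 Concluding Remarks

For linear prediction, the least single-loss information compatible with accuracy is, up to logarithms, the square of the least loss-difference information. The two scalar observations of Wang and Mao therefore have different limits, although neither version of the square-root bound certifies the minimax rate of SCO. It remains open whether the factor $\epsilon^{-5}$ in Theorem 4.2 can be reduced to $\epsilon^{-4}$.

## References

- Attias, Dziugaite, Haghifam, Livni and Roy. Information complexity of stochastic convex optimization. ICML, 2024.
- Bartlett and Mendelson. Rademacher and Gaussian complexities. JMLR, 2002.
- Bousquet and Elisseeff. Stability and generalization. JMLR, 2002.
- Bousquet, Hanneke, Moran and Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- Chen, Yu and Fritz. RelaxLoss: defending membership inference attacks without losing utility. ICLR, 2022.
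- Dong et al. Exactly tight information-theoretic generalization bounds via binary Jensen–Shannon divergence. ICML, 2025.
- Harutyunyan, Raginsky, Ver Steeg and Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. NeurIPS, 2021.
- Hellström and Durisi. A new family of generalization bounds using samplewise evaluated CMI. NeurIPS, 2022.
- Jain and Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- Papernot, Abadi, Erlingsson, Goodfellow and Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.
- Sablayrolles, Douze, Ollivier, Schmid and Jégou. White-box vs black-box: Bayes optimal strategies for membership inference. ICML, 2019.
- Sefidgaran, Nadjahi and Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS, 2025.
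- Steinke and Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- Steinke and Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
- Suri, Zhang and Evans. Do parameters reveal more than loss for membership inference? arXiv:2406.11544, 2024.
- Tang et al. Mitigating membership inference attacks by self-distillation through a novel ensemble architecture. USENIX Security, 2022.
- Topsøe. Some inequalities for information divergence and related measures of discrimination. IEEE Trans. Inf. Theory, 2000.
- Voitovych, Haghifam, Attias, Dziugaite, Livni and Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.
- Wang and Mao. Tighter information-theoretic generalization bounds from supersamples. ICML, 2023.
- Wang and Mao. Generalization bounds via conditional $f$-information. NeurIPS, 2024.
- Xu and Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
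- Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

# Appendix

## A Some Standard Lemmas

We use the following facts throughout. The distance $h$ is a metric, and $h^2$ is jointly convex and satisfies data processing. For probability measures, $\mathrm{TV}\le h$ and $h^2\le\min\{2\mathrm{TV},\mathrm{KL},\chi^2\}$. On any convex problem, averaged projected SGD with $m$ examples is $(2/\sqrt m)$-accurate.

**Lemma A.1** (cf. Topsøe, 2000). Let $U$ be a fair bit, and let $O$ have law $P$ given $U=0$ and law $Q$ given $U=1$. Put $D=\int(dP-dQ)^2/(dP+dQ)$. Then
$$D/4\le I(O;U)\le D/2\le h^2(P,Q)\le D .$$
If $O$ is real, then $|\mathbb E_PO-\mathbb E_QO|\le2\sqrt{I(O;U)\,(\mathbb E_PO^2+\mathbb E_QO^2)}$.

*Proof.* Let $u=(dP-dQ)/(dP+dQ)$. The MI is the integral of $\sum_{s\ge1}u^{2s}/(2s(2s-1))\in[u^2/2,u^2]$ against $(P+Q)/2$. The comparison with $h^2$ follows from $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$. The last claim is Cauchy–Schwarz applied to $\int Ou\,d(P+Q)$. ∎

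**Lemma A.2** (standard properties of the Moreau envelope). The function $\phi(\cdot,z)$ is nonnegative, convex and differentiable on $\mathbb R^d$, and
$$\sigma\|\nabla\phi(w,z)-\nabla\phi(w',z)\|^2\le\langle\nabla\phi(w,z)-\nabla\phi(w',z),w-w'\rangle .$$
On $\mathcal W$, it satisfies $\ell-\sigma/2\le\phi\le\ell$ and $\|\nabla\phi\|\le1$.

For $\theta\in[-1,1]^d$, let $\mu_\theta$ be the product law on $\{\pm1/\sqrt d\}^d$ with mean $m=\theta/\sqrt d$.

**Lemma A.3** (Steinke and Ullman, 2017). Let the coordinates of $\theta$ be independent with density proportional to $(1-s^2)^{\nu-1}$, where $\nu>0$. For any learner with outputs in the unit ball, trained on $X_1,\dots,X_n\sim\mu_\theta$,
$$\mathbb E\sum_i\langle W,X_i-m\rangle=2\nu\,\mathbb E\langle W,m\rangle .$$

*Proof.* Differentiating the likelihood gives $\mathbb E_\theta[W_k\sum_i(\sqrt dX_{ik}-\theta_k)]=(1-\theta_k^2)\,\partial_k\mathbb E_\theta W_k$. Integrate by parts against the prior and sum over $k$. ∎

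**Lemma A.4.** Let $X_i\sim\mu_\theta$ be independent and let $\alpha_i\in[0,1]$. Then
$$\mathbb E\sup_{\|w\|\le1}\sum_i\alpha_i\langle w,X_i-m\rangle^2\le18+\frac3d\sum_i\alpha_i .$$

*Proof.* For a unit vector $w$, Hoeffding's lemma shows that $\sqrt d\langle w,X_i-m\rangle$ is 1-subgaussian. Hence $\mathbb E\exp(\alpha_id\langle w,X_i-m\rangle^2/4)\le2^{\alpha_i/2}$. The supremum is at most twice the maximum over a $1/4$-net of the sphere of size at most $9^d$. Its mean is therefore at most $(8/d)(d\ln9+\frac{\ln2}2\sum_i\alpha_i)$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.1

Put $\gamma=16\epsilon\le1/2$, and use the prior of Lemma A.3 with $2\nu+1=\gamma^{-2}$. Then $\mathbb E\|m\|^2=\gamma^2$ and $\mathbb E\|m\|^4\le\mathbb E\theta_1^4\le3\gamma^4$. Hölder's inequality gives $\mathbb E\|m\|\ge\gamma/\sqrt3$.

Accuracy implies $\mathbb E_\theta\langle W,m\rangle\ge\|m\|-4\epsilon$, so $\mathbb E\langle W,m\rangle\ge\gamma/4$. With $\delta_i(\theta)=\mathbb E_\theta\langle W,X_i-m\rangle$, Lemma A.3 yields
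$$\mathbb E\sum_i\delta_i(\theta)\ge\frac1{8\gamma}. \tag{4}$$

Fix $\theta$. Let $\alpha_i=\sqrt{I_i}\le1$ and $\Sigma=\sum_i\alpha_i$, and let $X_i'$ be the unused example in row $i$. Apply Lemma A.1 to $O=2-4L_i^+$ to get
$$\delta_i\le2\alpha_i\sqrt{s_i},\qquad s_i=\mathbb E_\theta\langle W,X_i\rangle^2+\mathbb E_\theta\langle W,X_i'\rangle^2 .$$
Lemma A.4, applied to both samples, gives $\sum_i\alpha_is_i\le4\Sigma\|m\|^2+4(18+3\Sigma/d)$. By Cauchy–Schwarz,
$$\sum_i\delta_i\le4\sqrt{18\Sigma+\Sigma^2(\|m\|^2+3/d)} .$$

Replace $\Sigma$ by $\Sigma^*=\sup_\theta\Sigma$ and average over $\theta$. By Jensen's inequality, (4) and $3/d\le\gamma^2$,
$$2^{-10}\le18\gamma^2\Sigma^*+2(\gamma^2\Sigma^*)^2 .$$
Thus $\Sigma^*\ge c/\epsilon^2$. The bound on $\bar I$ follows from Cauchy–Schwarz. ∎

### B.2 Proof of Proposition 3.2 and Remark 3.1

Given $U_i$, the variable $4\Delta L_i$ has mean $\pm\delta_i$ and second moment $\mathbb E_\theta\langle W,X_i-X_i'\rangle^2$. When $d\ge n$, Lemma A.4 with all $\alpha_i=1$ shows that these second moments sum to at most 84. Lemma A.1 and Cauchy–Schwarz give
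$$\sum_i\delta_i\le C\Big(\sum_iI(\Delta L_i;U_i)\Big)^{1/2},$$
and (4) proves the proposition.

For the remark, take any $0<\eta\le\epsilon$ and let $[w]$ be a nearest point to $w$ in a finite $\eta$-net of the ball. Choose $\ell'(w,x)$ to be an injective function of $([w],x)$ within $\eta$ of $\ell([w],x)$. If $W$ is $\epsilon$-accurate for $\ell'$, then $[W]$ is $4\epsilon$-accurate for $\ell$. The single loss $\ell'(W,\widetilde Z_i^+)$ determines the centred statistic $\langle[W],\widetilde Z_i^+-m\rangle$. The conditional second moments of these statistics again have a bounded sum, so the preceding argument applies. ∎

## C Omitted Proofs in Section 4

### C.1 Small Samples and Notation

Fix $i$, and let $S'$ be $S$ with $Z_i$ replaced by an independent copy. Let $O=(Z_i,\langle W,X_i\rangle)$ in the linear case and $O=(Z_i,\ell(W,Z_i))$ in the convex case. Write $P_1$ for the law of $O$ when the learner runs on $S$, and $P_4$ for its law when the learner runs on $S'$. Since $\widetilde Z_i^+$ is independent of $U_i$, Lemma A.1 bounds the conditional MI in each theorem by $h^2(P_1,P_4)$.

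Suppose the sample size condition of Section 4.2 fails. Run SGD on $\lceil4/\epsilon^2\rceil$ randomly chosen examples. This learner is $\epsilon$-accurate, and its two runs agree unless $i$ is chosen, so $h^2(P_1,P_4)\le10/(n\epsilon^2)$. This proves Theorem 4.1 when $n\sigma^2<8$ and Theorem 4.2 when $n\sigma^3<1$.

From now on the condition holds. We have $\sigma\le1/8$, $\Lambda\sigma\le1$, $1\le K,\tau\le C\ln n$, and
$$2^{-k}\le p_k\le2^{1-k},\qquad\rho_k\le\tfrac12,\qquad p_k\rho_k\le4\bar\rho,\qquad4\bar\rho\le2^{-K}\le8\bar\rho. \tag{5}$$

Say that $i$ is *barred* if it is deleted from every $J_k$, with Steps 1 and 2 unchanged. A superscript minus marks objects computed with $i$ barred. Let $P_2$ and $P_3$ be the laws of $O$ for the barred learner on $S$ and on $S'$.

Let $\psi$ be the density of $A_i$, and let $\Psi$ be its distribution function before the conditioning in Step 2. The Laplace law satisfies
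$$\Psi'\le\Psi/\sigma,\qquad\psi\le\min\{1,2\Psi\}/\sigma,\qquad\mathbb P(A_i<y)\le2\Psi(y). \tag{6}$$

### C.2 Proof of Lemma 4.1

For $y>0$, let $V(y)$ be the minimum-norm solution when the thresholds in $J_k\setminus J_{k-1}$ are $A_j-\sigma+y$. It exists by (3), and $v_k(t)=V(\sigma e^t)$. Put $E(y)=\|V(y)\|^2\in[0,1]$, which is nonincreasing.

The midpoint of $V(y-s)$ and $V(y+s)$ is feasible at $y$. The parallelogram law gives
$$\|V(y+s)-V(y-s)\|^2\le2\big(E(y+s)+E(y-s)-2E(y)\big).$$
Thus $E$ is bounded and midpoint convex, hence convex and continuous, and $V$ is continuous too. The right side equals $2\int(s-|u-y|)_+\,E''(du)$. For $0<2s<a<b$, Fubini's theorem gives
$$\int_a^by\,\frac{\|V(y+s)-V(y-s)\|^2}{4s^2}\,dy\le\frac12\int_0^\infty u\,E''(du)=\frac12\int_0^\infty(-E')\le\frac12 .$$
The difference quotients are locally bounded in $L^2$, so $V$ is locally absolutely continuous. Fatou's lemma gives $\int_0^\infty y\|V'(y)\|^2dy\le1/2$. Substituting $y=\sigma e^t$ proves the claim. The proof also applies with $i$ barred. ∎

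### C.3 Information Passed through the Teacher

**Lemma C.1.** $h^2(P_2,P_4)\le CK\bar\rho^2$.

*Proof.* We first compare $P_3$ and $P_4$. Condition on $Z_i$, $\varrho$ and the level $k$. The sample $S'$ is exchangeable and Steps 1 and 2 are symmetric, so the law of the output depends on the selected set only through its size. The two size distributions satisfy
$$\chi^2\big(\mathrm{Bin}(n-1,\rho_k)\,\|\,\mathrm{Bin}(n,\rho_k)\big)=\frac{\rho_k}{n(1-\rho_k)}.$$
By (5), $h^2(P_3,P_4)\le8K\bar\rho/n\le8K\bar\rho^2$.

Next we compare $P_2$ and $P_3$. Let $T'$ be the teacher for $S'$. Put $\delta=T-T'$ and $\Gamma_j=\nabla\phi(T,Z_j)-\nabla\phi(T',Z_j)$. Adding the two first-order optimality conditions gives
$$\sigma\|\delta\|^2+\frac1n\sum_j\langle\Gamma_j,\delta\rangle\le\frac2n\|\delta\| .$$
By Lemma A.2,
$$\|\delta\|\le\frac2{n\sigma}\le\sigma,\qquad\sum_j\|\Gamma_j\|^2\le\frac n\sigma\max_{s}\Big(\frac{2s}n-\sigma s^2\Big)=\bar\rho. \tag{7}$$

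Condition on $S,S',k,\varrho,\eta$, and write $J=J_k\setminus\{i\}$. In both runs, the output is the same randomized function of $(\widetilde T,(B_j)_{j\in J})$. Here $B_j=A_j$ in the linear case, and
$$B_j=A_j+\phi(T,Z_j)+\langle g_j,\widetilde T-T\rangle$$
in the convex case. The conditioning in Step 2 excludes an event of probability at most $2n^{-2}$. We may therefore drop it in both runs, at a cost of $C/n$ in $h$.

The KL divergence between the two laws of $\widetilde T$ is then $\|\delta\|^2/(2\sigma^2)\le2\bar\rho^2$. This is the only contribution in the linear case.

In the convex case, given $\widetilde T$, the $B_j$ are independent Laplace variables of scale $\sigma$. Their centres in the two runs differ by
$$\big[\phi(T,Z_j)-\phi(T',Z_j)-\langle\nabla\phi(T',Z_j),\delta\rangle\big]+\langle\Gamma_j,\widetilde T-T\rangle .$$
By convexity, the bracket lies between $0$ and $\langle\Gamma_j,\delta\rangle\le\sigma\|\Gamma_j\|$. In the run on $S$, the last term is centred with variance $\sigma^2\|\Gamma_j\|^2$. Shifting a Laplace law of scale $\sigma$ by $u$ costs at most $u^2/(2\sigma^2)$ in KL divergence. The chain rule therefore bounds the total divergence by $2\bar\rho^2+\sum_{j\in J}\|\Gamma_j\|^2$. By (5) and (7), its mean is at most $(2+4K)\bar\rho^2$. The triangle inequality for $h$ completes the proof. ∎

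### C.4 A Leave-One-Out Estimate

**Lemma C.2.** Let $v^-=v_k^-$ with $0\le k\le K$. In the convex case, also allow $v^-=v_k^-(t)$ for fixed $k\ge1$ and $t$. For the run on $S$,
$$\mathbb E\big(e_i(v^-)-A_i\big)_+^2\le2^{1-k}\sigma^2,\qquad\mathbb E\,\Psi\big(e_i(v^-)\big)\le C2^{-k}.$$

*Proof.* Fix $S,\zeta,\xi$. Given $\rho_k=\rho$, each index belongs to $J_k$ independently with probability $\rho$. For $k\ge1$, an independent fair coin decides whether a selected index also belongs to $J_{k-1}$. Let $\Phi(\rho)\in[0,1]$ be the expected squared norm of the unbarred solution. Differentiating the product measure (the Margulis–Russo formula) gives
$$\Phi'(\rho)=\sum_j\mathbb E\big[\|v^{+j}\|^2-\|v^{-j}\|^2\big],$$
where $j$ is forced into or out of $J_k$.

The point $v^{-j}$ is the projection of $0$ onto a convex set containing $v^{+j}$. Hence
$$\|v^{+j}\|^2-\|v^{-j}\|^2\ge\|v^{+j}-v^{-j}\|^2 .$$
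With probability at least $1/2$, independently of $v^{-j}$, the added threshold is exactly $A_j$. In that event, $\|v^{+j}-v^{-j}\|\ge(e_j(v^{-j})-A_j)_+$.

Since $\rho_k$ is uniform on an interval of length $2^k\bar\rho$, we have $\mathbb E\Phi'(\rho_k)\le2^{-k}n\sigma^2$. Averaging over $S,\zeta,\xi$ makes the $n$ summands equal, which proves the first claim.

Let $A^0$ have distribution function $\Psi$. Integrating $\Psi'\le\Psi/\sigma$ twice gives, for $y\le3$,
$$2\sigma^2\Psi(y)\le\mathbb E(y-A^0)_+^2\le\mathbb E(y-A_i)_+^2+Cn^{-3}.$$
The last term bounds the contribution of $|\xi|>\Lambda$. The second claim follows because $A_i$ is independent of $e_i(v^-)$ and $n^{-3}\sigma^{-2}\le2^{-k}$. ∎

### C.5 Covering Training Losses by Test Losses

Condition on $\mathcal G=(S,\zeta,\varrho,(\xi_j,\eta_j)_{j\ne i})$, and write $A=A_i$. Let $Y=\langle W-\widetilde T,X_i\rangle$ in the linear case and $Y=e_i(W)$ in the convex case. Given $\mathcal G$, the observation $O$ is a function of $Y$.

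Let $R_k$ be the law of $Y$ at level $k$ with $i$ barred, and put $R=\sum_kp_kR_k$. Let $Q_k$ be the law of $Y$ at level $k$ given $i\in J_k$.

**Lemma C.3.** There are a $\mathcal G$-measurable $G\ge0$ and decompositions $Q_k=Q_k^0+Q_k^1+Q_k^2$ into nonnegative measures such that, for every $k$,
$$\|Q_k^0-R_k\|_{R_k}^2\le2^{-k}G,\qquad\|Q_k^1\|_R^2\le G,\qquad Q_k^2(\mathbb R)\le2^{-K}G .$$
Moreover, $\mathbb EG\le C\ln^2n$ in the linear case, and $\mathbb EG\le C\sigma^{-1}\ln^2n$ in the convex case.

#### Proof in the linear case

Put $F_l=\langle v_l^--\widetilde T,X_i\rangle$ and $H_l=\max\{|F_{l-1}|,|F_l|\}$. Let $M_l$ be the closed interval with endpoints $F_{l-1}$ and $F_l$. Then $R_l$ is uniform on $M_l$.

Let $[F]_A$ denote $F$ clipped to $[-A,A]$. Adding constraint $i$ changes $F_l$ to $[F_l]_A$. Indeed, if $|F_l|\le A$, the solution is unchanged. If $F_l>A$ and the new value were below $A$, a short move towards $v_l^-$ would stay feasible and reduce the norm. The case $F_l<-A$ is symmetric. Thus, given $i\in J_k$,
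$$Y=(1-t)[F_k]_A+t\cdot\begin{cases}[F_{k-1}]_A,&i\in J_{k-1},\\F_{k-1},&i\notin J_{k-1}.\end{cases} \tag{8}$$

Call $i$ *active* if clipping changes a term of (8). This event is independent of $t$ and implies $A<H_k$. Let $Q_k^0$ be the inactive part of $Q_k$. Let $Q_k^1$ be the active part with $A\ge|F_K|$, and let $Q_k^2$ be the rest. Since $Q_k^0=\mathbb P(\text{inactive})R_k$, (6) gives
$$\|Q_k^0-R_k\|^2_{R_k}\le2\Psi(H_k),\qquad Q_k^2(\mathbb R)\le2\Psi(H_K).$$

*Where $Q_k^1$ lives.* On the event defining $Q_k^1$, let $l(A)$ be the least $l\ge k$ with $|F_l|\le A$. Each clipped value $[F]_A$ lies between $F$ and $F_{l(A)}$. Hence $Y\in M_k\cup\dots\cup M_{l(A)}$. Put $E_l=M_l\setminus\bigcup_{k\le j<l}M_j$. If $Y\in E_l$, then $l\le l(A)$, and therefore $A<H_l$. For $l=k$ this holds because $i$ is active, and for $l>k$ because $|F_{l-1}|>A$.

*Its density.* Fix $t$ and whether $i\in J_{k-1}$. On the active range of $A$, the map (8) has at most two affine pieces. Their slopes have absolute value at least $s(t)=\min\{t,1-t,|1-2t|\}$. The image of the active part of $\psi(a)\mathbf 1_{a<H_l}\,da$ therefore has a density with $L^2$ norm at most
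$$2s(t)^{-1/2}\Big(\int_{-\infty}^{H_l}\psi^2\Big)^{1/2}\le2s(t)^{-1/2}\sqrt{2\Psi(H_l)/\sigma}.$$
Since $\int_0^1s(t)^{-1/2}dt\le6$, Minkowski's inequality shows that $Q_k^1$ has a density $q$ with $\int_{E_l}q^2\le C\Psi(H_l)/\sigma$.

On every nondegenerate $M_l$, the measure $R$ dominates $2^{-l}/(2H_l)$ times Lebesgue measure. Degenerate intervals carry no $Q_k^1$-mass. Thus
$$\|Q_k^1\|_R^2\le C\sum_l2^lH_l\Psi(H_l)/\sigma .$$

*The choice of $G$.* All three inequalities hold with $G=C\sum_{l=1}^K2^l(1+H_l/\sigma)\Psi(H_l)$. For $u\ge0$, separating the cases $u\le2(3\Lambda+2)\sigma$ and $u>2(3\Lambda+2)\sigma$ gives
$$(1+u/\sigma)\Psi(u)\le(6\Lambda+5)\Psi(u)+3(u-A)_+^2/\sigma^2 .$$
Apply this with $u=|F_l|=e_i(v_l^-)$. Lemma C.2 yields $\mathbb EG\le CK\Lambda$. ∎

#### Proof in the convex case

Define
$$f_l(t)=e_i(v_l^-(t)),\qquad\pi_l(t)=\Psi(f_l(t)),\qquad\beta_l=\frac1\tau\int_0^\tau\pi_l .$$
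Let $\omega_l=1+\|\dot v_l^-\|$ and $N_l=\int_0^\tau\omega_l$. Lemma 4.1 gives
$$\tau\le N_l\le2\tau,\qquad\int_0^\tau\omega_l^2\le3\tau,\qquad|f_l(t)-f_l(t')|\le\sqrt{|t-t'|}. \tag{9}$$

Fix $k$ and condition on $i\in J_k$. The bit $b=\mathbf 1\{i\notin J_{k-1}\}$ is fair and independent of $A$. Write $v^+,\omega^+,N^+$ for the unbarred curve, weight and normalizer. They depend on $(b,A)$ and satisfy the first two bounds in (9). The set of *active times* is
$$\mathcal T=\{t:f_k(t)>A+b\,r(t)\}.$$
Outside $\mathcal T$ we have $v^+=v_k^-$, so $\omega^+=\omega_k$ almost everywhere there. On $\mathcal T$ the added constraint is tight, so $Y=A+b\,r(t)$. By (6), $\mathbb P(t\in\mathcal T)\le2\pi_k(t)$ for each fixed $t$.

Let $Q_k^0$ be the part of $Q_k$ with $t\notin\mathcal T$. Let $Q_k^1$ be the active part with $Y\ge f_K(0)$, and let $Q_k^2$ be the rest. Since $Y\ge A$ at active times, $Q_k^2(\mathbb R)\le2\pi_K(0)$.

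*The inactive part.* The measure $Q_k^0-R_k$ is the image under $f_k$ of $\gamma(t)\,\omega_k(t)\,dt/N_k$, where
$$\gamma(t)=\mathbb E_{b,A}\big[\mathbf 1_{t\notin\mathcal T}\,N_k/N^+\big]-1 .$$
Lemma 4.1 gives
$$|N^+-N_k|\le\int_{\mathcal T}\big(\|\dot v^+\|+\|\dot v_k^-\|\big)\le\sqrt{2|\mathcal T|}.$$
Since $\mathbb E|\mathcal T|\le2\tau\beta_k$ and $N^+\ge\tau$, we get $|\gamma(t)|\le2\pi_k(t)+2\sqrt{\beta_k}$.

By (6) and (9), $\pi_k$ changes by at most a factor $e$ on any interval of length $\sigma^2$. Hence $\sup\pi_k\le e\sigma^{-2}\int\pi_k$. Using $\pi_k\le1$, Cauchy–Schwarz and Lemma 4.1,
$$\int\pi_k^2\,\omega_k\le\int\pi_k+\Big(\frac12\int\pi_k^2\Big)^{1/2}\le\frac2\sigma\int\pi_k .$$
Jensen's inequality now gives $\|Q_k^0-R_k\|^2_{R_k}\le\int\gamma^2\omega_k/N_k\le C\beta_k/\sigma$.

*The density of the active part.* Change variables from $A$ to $y=A+b\,r(t)$. The active part has density
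$$q(y)=\mathbb E_b\int_0^\tau\psi(y-b\,r(t))\,\mathbf 1_{y<f_k(t)}\,\frac{\omega^+(t)}{N^+}\,dt,$$
where $\omega^+$ and $N^+$ are evaluated at $A=y-b\,r(t)$. By (6), $\psi(y-b\,r(t))\le2\Psi(y)/\sigma$. Cauchy–Schwarz therefore gives $q^2\le(2/\sigma)\lambda\kappa$, where
$$\lambda(y)=\frac{\Psi(y)}\tau\int_0^\tau\mathbf 1_{y<f_k(t)}\,dt,\qquad\kappa(y)=\tau\,\mathbb E_b\int_0^\tau\psi(y-b\,r(t))\Big(\frac{\omega^+(t)}{N^+}\Big)^2dt .$$
We have $\lambda(y)\le\min\{\Psi(y),\beta_k\}$. Undoing the change of variables and using (9) gives $\int\kappa\le3$.

*The density of $R$.* Since $|\dot f_l|\le\omega_l$ and $N_l\le2\tau$, the one-dimensional area formula shows that $R_l$ dominates $1/(2\tau)$ times Lebesgue measure on the range of $f_l$.

Take $y\ge f_K(0)$ with $q(y)>0$, and let $l\ge k$ be the least index with $f_l(0)\le y$. We claim that $y$ is in the range of $f_l$. If $l=k$, then $f_k(t)>y$ for some $t$, because $q(y)>0$. If $l>k$, then $f_l(\tau)=f_{l-1}(0)>y$. In both cases the intermediate value theorem proves the claim. The density $R'$ of the absolutely continuous part of $R$ thus satisfies $R'(y)\ge2^{-l}/(2\tau)$ for almost every such $y$.

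Use $\lambda(y)\le\beta_k$ when $l=k$, and $\lambda(y)\le\Psi(y)\le\pi_{l-1}(0)$ when $l>k$. This gives $\lambda(y)/R'(y)\le4\tau G_0$, where
$$G_0=\sum_{l=1}^K2^l\big(\beta_l+\pi_l(0)\big).$$
Consequently $\|Q_k^1\|_R^2\le24\tau G_0/\sigma$.

All three inequalities hold with $G=C\tau G_0/\sigma$. Lemma C.2 gives $\mathbb EG_0\le CK$. ∎

### C.6 Proof of Theorems 4.1 and 4.2

*Information.* Given $\mathcal G$, the law of $Y$ for the unbarred learner is
$$P=\sum_kp_k\big[(1-\rho_k)R_k+\rho_kQ_k\big]=R+D^0+D^1+D^2,$$
where $D^0=\sum_kp_k\rho_k(Q_k^0-R_k)$ and $D^a=\sum_kp_k\rho_kQ_k^a$ for $a=1,2$.

Use Lemma C.3 and (5). Joint convexity of $(D,R)\mapsto\|D\|_R^2$ gives
$$\|D^0\|_R^2\le\sum_kp_k\rho_k^2\,2^{-k}G\le8K\bar\rho^2G .$$
The triangle inequality gives $\|D^1\|_R^2\le16K^2\bar\rho^2G$, and summing masses gives $D^2(\mathbb R)\le32K\bar\rho^2G$. Passing through the nonnegative measure $P-D^2$, we obtain
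$$h^2(P,R)\le2D^2(\mathbb R)+2\|D^0+D^1\|_R^2\le CK^2\bar\rho^2G .$$
Averaging over $\mathcal G$ yields $h^2(P_1,P_2)\le CK^2\bar\rho^2\,\mathbb EG$. Together with Lemma C.1,
$$h^2(P_1,P_4)\le\begin{cases}C\ln^4n/(n^2\sigma^4)&\text{(linear case)},\\C\ln^4n/(n^2\sigma^5)&\text{(convex case)}.\end{cases}$$
Substituting $\sigma=\epsilon/(C_0\ln n)$ gives the two stated bounds.

*Accuracy.* Lemma A.2, the definition of $T$ and symmetry give $\mathbb E\,\ell(T,Z_i)\le L_\mu^*+\sigma$.

In the linear case, clipping gives $e_i(v_l)\le e_i(v_l^-)$. Convexity and Lemma C.2 then yield $\mathbb E(e_i(W)-A_i)_+\le3\sigma$. By (3), $L_n\le L_\mu^*+C\sigma\ln n$. Symmetrization and contraction (Bartlett and Mendelson, 2002) give $L_\mu-L_n\le C/\sqrt n\le C\sigma$.

In the convex case, consider the barred run on $S$. Cauchy–Schwarz, (9) and Lemma C.2 yield $\mathbb E(e_i(W)-A_i)_+\le\sqrt3\sigma$. By (3), the mean loss under $P_2$ is at most $L_\mu^*+C\sigma\ln n$. The mean loss under $P_4$ is $L_\mu$. By Lemma C.1, these means differ by at most $C\sqrt K\bar\rho\le C\sigma\ln n$, since $n\sigma^3\ge1$.

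In both cases $L_\mu-L_\mu^*\le C\sigma\ln n$, with $C$ independent of $C_0$. Taking $C_0\ge\max\{C,8\}$ completes the proof. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Corollary 5.1

We first show that every single-loss bound satisfies
$$\mathcal B\ge\frac1{8n}\sum_i\sqrt{I_i}\qquad\text{whenever }L_n\in[1/4,3/4]. \tag{10}$$
Given such values, put $\delta_i=\sqrt{I_i}/8$ and $\lambda=L_n+\frac1n\sum_i\delta_i$. Let the data be uniform on $[0,1]$. Consider a learner that stores its sample, assigns a $\mathrm{Bern}(\lambda-\delta_i)$ loss to its $i$th training example, and assigns a $\mathrm{Bern}(\lambda)$ loss to all other points. Its empirical risk is $L_n$, and its generalization error is $\frac1n\sum_i\delta_i$. All these means lie in $[1/8,7/8]$, so Lemma A.1 bounds its MI in row $i$ by $4\delta_i^2\le I_i$. Validity and monotonicity of $\mathcal B$ imply (10).

*Lower bounds.* Take problem (2) with $d=n$, where $n$ is large. Every learner has $L_n\in[1/4,3/4]$ and
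$$\mathrm{Err}\le\tfrac14\,\mathbb E\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|\le n^{-1/2}.$$
Suppose $L_n+\mathcal B-L_\mu^*\le\epsilon$ for all $\mu$, with $n^{-1/2}\le\epsilon\le1/32$. Then the learner is $\epsilon$-accurate, and $\mathcal B\le\epsilon+\mathrm{Err}\le2\epsilon$.

For a single-loss bound, (10) and Theorem 3.1 give $2\epsilon\ge c/(n\epsilon^2)$, so $\epsilon\ge cn^{-1/3}$. For the loss-pair version of $\mathcal B_{\rm fr}$, Proposition 3.2 gives $2\epsilon\ge c/(\sqrt n\,\epsilon)$, so $\epsilon\ge cn^{-1/4}$. The same argument gives $\epsilon\ge cn^{-1/3}$ for the loss-difference square-root bound, because $\sqrt u\ge u$ on $[0,\ln2]$.

*Upper bounds.* By (1), an $\epsilon$-accurate learner has $L_n+\mathcal B-L_\mu^*\le\epsilon+\mathcal B_{\rm sq}+\mathcal B$.

Run SGD on the first $m$ rows. It is $(2/\sqrt m)$-accurate, and $I_i=I(L_i;U_i)=0$ for $i>m$. Taking $m=\lceil n^{2/3}\rceil$ proves the upper bound in part 1. Taking $m=\lceil n^{1/2}\rceil$ proves the upper bound in part 3.

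For part 2, note that $\mathcal B_{\rm sq}+\mathcal B_{\rm fr}\le C\sqrt{\bar I}$. Apply Theorem 4.1 with $\epsilon=n^{-1/3}$ and Theorem 4.2 with $\epsilon=n^{-2/7}$. ∎

### D.2 Proof of Corollary 5.2

Let $\alpha_i$ be the probability that the test flags $Z_i$. Data processing gives $\sqrt{\alpha_i}\le\sqrt\alpha+h(P_1,P_4)$, so $\alpha_i\le2\alpha+2h^2(P_1,P_4)$. Sum over $i$ and apply the bound on $h^2(P_1,P_4)$ from Appendix C. ∎
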